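# The Number of Hidden Variables Needed to Simulate Maximum Generalized Relative Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Oikonomou showed that maximizing the generalized relative entropy of an $m$-vector of unspecified sum (MAXGRENT) and minimizing its I-divergence (MINIDIV) can be made to agree, if one problem is set up using the solution of the other. We study how far this correspondence can be improved when the prior, and any hidden variables and linear constraints on them, must be fixed before the problem's constraints are known. For $m\ge2$ and any prior, neither method can reproduce the other exactly. On bounded domains, one hidden variable lets MAXGRENT approximate MINIDIV to any accuracy. In the opposite direction, accuracy $\eta$ in value takes $\Theta(m\log(1/\eta))$ variables for the worst priors. This assumes that $m\ge4$, that $\eta\le\eta_0/\ln^4m$ for an absolute constant $\eta_0$, and that the admissible sums span a factor of 10. The lower bound holds not only for I-divergence but for every separable convex objective, even when the constraints describe just a line segment.

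# 1 Introduction

The combinatorial case for maximum entropy was made non-asymptotic in [OG16], extended to count vectors of unspecified sum in [Oik17], and extended again in [Oik24] to a generalized relative entropy $G(x\|y)$ with a prior $y$. An older method of inferring such vectors, justified axiomatically in [Csi91], minimizes the I-divergence. Proposition 3.1 of [Oik24] connects the two: if $x^*$ is the MAXGRENT solution with prior $y$, then MINIDIV with prior $(\sum_ix_i^*)\,y$ returns $x^*$. There is a similar converse.

As [Oik24] cautions, this prior is available only after the problem has been solved. We ask whether the circularity can be removed, and at what cost. The simulating method may use hidden variables, arbitrary real linear constraints on them, any prior, and any affine read-out. The only requirement is that these be chosen *before the constraints on $x$ are given*. We call this a lift.

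§2 defines lifts and shows that MINIDIV is easy to approximate by MAXGRENT. §3 shows that for $m\ge2$ an exact simulation is impossible in both directions. Our main result is the lower bound of §4 and §5. Suppose that $m\ge4$ and that the admissible sums span a factor of 10. Then, for lifts with *any* separable convex objective:

- Accuracy $\eta\le\eta_0/\ln^4m$ in value requires $\Omega(m\log(1/\eta))$ variables. This holds for a count prior and a probability prior that depend on $\eta$, and for one positive prior that does not (Theorem 5.2).
- If $\ln r$ is at least a large constant times $\ln^9m$, there is a count prior of sum $r$ for which merely finding the sum of $x^*$ within a factor of 2 requires $\Omega(m\log\log r)$ variables (Corollary 5.3).

§6 shows that both orders are attained by minimizing ordinary relative entropy with a known total. The proofs are in the Appendices.

The closest earlier lower bounds known to us concern *polyhedral* lifts. They are logarithmic in the inverse accuracy for the second-order cone [BN01] and for the hypograph of the logarithm [YX21]. Such bounds rest on counting faces, as in [Goe15], and that argument is unavailable here for two reasons. The value function of a separable lift can be curved everywhere. It also need not be close to $-G$, since only optimizers are compared. We use instead the sign-compatible decompositions of monotropic programming [Roc84]. The result of §3 rests on Ax's theorem [Ax71], with a dimension count of a kind familiar from [Zil02]. The construction of §6 uses the factorization method of [Yan91].

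# 2 Lifts

**Notation.** For $x\in\mathbb R^m_+$ we write $|x|=\sum_ix_i$ and $\chi=x/|x|$. A density vector is a non-negative vector of sum 1, and $D$ is the ordinary relative entropy. For a prior $y>0$,

$$G(x\|y)\triangleq-\sum_ix_i\ln\frac{x_i}{y_i}+|x|\ln|x|,\qquad \mathcal D(x\|y)\triangleq\sum_ix_i\ln\frac{x_i}{y_i}-|x|+|y|.$$

$G$ is concave and positively homogeneous in $x$. Direct calculation gives

$$G(x\|y)=\sum_ix_i\ln\frac{y_i}{p_i}-|x|\,D(\chi\|p)\qquad\text{for any density vector }p>0,\tag{2.1}$$

$$G(x+\tilde x\|y)-G(x\|y)-G(\tilde x\|y)=|x|\,D(\chi\|\bar\chi)+|\tilde x|\,D(\tilde\chi\|\bar\chi),\tag{2.2}$$

where $\tilde\chi,\bar\chi$ are the densities of $\tilde x$ and $x+\tilde x$. Constants implied by $O,\Omega,\Theta$ are absolute.

## 2.1 Definition and measures of accuracy

Fix $0<s_1<s_2$ and let $\mathcal X\triangleq\{x\in\mathbb R^m_+:s_1\le|x|\le s_2\}$. A *problem* is a non-empty polytope $C\subseteq\mathcal X$. We write $G^*$ for the maximum of $G(\cdot\|y)$ over $C$, and $x^*$ for a maximizer.

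**Definition 2.1.** A *lift* consists of a polyhedron $Q$, an affine map $\pi$ from its ambient space to $\mathbb R^m$, and a convex function $f$ with values in $\mathbb R\cup\{+\infty\}$, such that for every problem $C$

$$\min\{f(w):w\in Q,\ \pi(w)\in C\}\tag{2.3}$$

is finite and attained. The lift's *answers* to $C$ are the images $\hat x=\pi(w)$ of the minimizers. Its *size* is the number of variables plus the number of inequalities defining $Q$, not counting bounds on single variables.

A lift is *separable* if $f(w)=\sum_jf_j(w_j)$ with each $f_j$ convex. This covers I-divergence, least squares, all $f$-divergences from a fixed prior, and those $\alpha,\beta$-divergences [CCA11] that are convex in the inferred argument. In a *MINIDIV lift* or a *MAXGRENT lift*, $Q$ is a polytope in the non-negative orthant and $f$ is $\mathcal D(\cdot\|v)$ or $-G(\cdot\|v)$ respectively, for some $v>0$.

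Every part of a lift may depend on $y$, on $\mathcal X$, and on the desired accuracy. Only dependence on $C$ is excluded. We compare an answer with the MAXGRENT solution in value, in distance, or in sum:

$$G(\hat x\|y)\ge G^*-\eta s_2,\tag{V}$$

$$\|\hat x-x^*\|_1\le\vartheta|x^*|,\tag{D}$$

$$|x^*|/2\le|\hat x|\le2|x^*|.\tag{S}$$

If the maximizer is not unique, (D) and (S) need only hold for one of them. For $\vartheta\le1/2$, (D) implies (S).

## 2.2 The easy direction

**Example 2.2.** Add one column of $n_0\ge s_2$ bins to the array of bins in [Oik24], and allocate exactly $n_0$ balls. Thus $w=(x,n_0-|x|)$ and $v=(y,n_0)$. Since $t(1-t)\le-(1-t)\ln(1-t)\le t$ on $[0,1]$,

$$G(w\|v)=n_0\ln n_0+|y|-\mathcal D(x\|y)-e(x),\qquad0\le e(x)\le|x|^2/n_0.$$

So a MAXGRENT lift of size $m+1$ minimizes $\mathcal D(\cdot\|y)$ over every problem to within $s_2^2/n_0$, which is as small as we wish. This is the classical Poisson limit of the multinomial.

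# 3 Exact simulation

The error in Example 2.2 cannot be eliminated by any number of further columns. The same is true in the other direction.

**Theorem 3.1.** *Let $m\ge2$, let $y>0$ be any prior, and let $U\subset\mathcal X$ be a non-empty open subset of $\mathbb R^m$.*

1. *Every MINIDIV lift has, for some line segment $C\subset U$, an answer that does not maximize $G(\cdot\|y)$ over $C$.*
2. *Every MAXGRENT lift has, for some line segment $C\subset U$, an answer that does not minimize $\mathcal D(\cdot\|y)$ over $C$.*

Part 1 includes classical maximum entropy, which is MINIDIV with a fixed total. Part 2 gives one precise form to the assertion in §3 of [Oik24] that minimizing I-divergence does not amount to maximizing a number of realizations.

# 4 Ridges of the generalized relative entropy

The obstacle to approximation is that $G$ can be almost constant along a segment while falling off quadratically away from it within a hyperplane. Let

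$$\mathcal X_0\triangleq\{x\in\mathbb R^m_+:1\le|x|\le10\},\qquad T_px\triangleq x-\Big(\sum_ix_i\Big)p.$$

For a density vector $p$, the linear map $T_p$ measures the deviation from the ray through $p$.

**Definition 4.1.** A density vector $p$ is an *$\eta$-ridge direction* for $y$ if there are a hyperplane $\mathcal H$, a number $c$, and points $q_-,q_+\in\mathcal H\cap\mathcal X_0$ with $|q_-|=1$ and $|q_+|=10$, such that

$$G(q_\pm\|y)\ge c,\qquad G(x\|y)\le c+10\eta-\tfrac1{40}\|T_px\|_1^2\quad\text{for all }x\in\mathcal H\cap\mathcal X_0.\tag{4.1}$$

Put $n=m-1$, let $M$ be an integer with $\ln M\ge20\,\eta^{-2}\ln(4m)$, and consider the priors

$$y^{(1)}=(2,\dots,2,M),\qquad y^{(2)}=\Big(\frac{M-1}{nM},\dots,\frac{M-1}{nM},\frac1M\Big),\qquad y^{(3)}=\Big(\frac1{2n},\dots,\frac1{2n},2\Big).\tag{4.2}$$

The first is a count vector and the second a probability vector, the two kinds for which [Oik24] studies concentration. The third is of neither kind, but does not depend on $\eta$.

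**Proposition 4.2.** *Let $m\ge4$, $0<\eta\le1$ and $\epsilon>0$. Each prior in (4.2) has at least $(96\epsilon)^{-(m-2)}$ $\eta$-ridge directions whose pairwise $\ell_1$ distances are at least $3\epsilon$.*

**Remark 4.3.** Ridges also show that the growth bound in Lemma 5.2 of [Oik24] cannot hold for all count priors. Take $y^{(1)}$ with $m\ge4$, and let $C=[q_-,q_+]$ be the ridge with direction $p=(1/n,\dots,1/n,0)$ built in the proof of Proposition 4.2. As $M\to\infty$, $C$ tends to $[p,10p]$ and the variation of $G$ over $C$ tends to 0. For large $M$ the value $\vartheta=1/3$ is admissible in that lemma, and one endpoint of $C$ is farther than $\vartheta\|x^*\|_\infty$ from $x^*$. The lemma would then give a gap of at least $\|x^*\|_\infty/24$, which does not tend to 0. We therefore do not use it in §6.

# 5 The lower bound

A separable lift that gives good answers has to contain every ridge direction, approximately, in its linear structure. This structure has only exponentially many pieces, whatever the functions $f_j$ are.

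**Lemma 5.1.** *Let $\mathcal X=\mathcal X_0$. Suppose that every answer of a separable lift of size $k$ to a line segment satisfies (V) or (S). Put $K=k+m+1$ and let $b\ge1$ be an integer. Then there are at most $9^KK^{2b-2}$ affine subspaces of $\mathbb R^m$, each of dimension at most $2b-1$, such that every $\eta$-ridge direction is within $\ell_1$ distance*

$$\epsilon=700\lceil K/b\rceil\sqrt\eta$$

*of one of them.*

Taking $b=1$ suffices when $\eta$ is polynomially small in $m$. A larger $b$ extends the range to polylogarithmic $1/\eta$. Comparing the lemma with Proposition 4.2 gives the main result.

**Theorem 5.2.** *There is an absolute constant $\eta_0>0$ with the following property. Let $m\ge4$, $s_2\ge10s_1$ and $0<\eta\le\eta_0/\ln^4m$, and let $y$ be any of the priors (4.2). If every answer of a separable lift to a line segment in $\mathcal X$ satisfies (V) or (S), then the lift has size*

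$$k\ge\frac{m}{240}\log_2\frac1\eta.$$

Condition (S) does not involve $\eta$, so under (S) we may take $\eta$ as small as the prior allows.

**Corollary 5.3.** *Let $m\ge4$ and $s_2\ge10s_1$, and consider separable lifts all of whose answers satisfy (S).*

1. *There is an absolute constant $\kappa_0$ such that for every integer $r$ with $\ln r\ge\kappa_0\ln^9m$, such a lift for the count prior $(2,\dots,2,r-2m+2)$ has size at least $\frac m{540}\log_2\ln r$.*
2. *For the prior $y^{(3)}$ there is no such lift of any size.*

Thus the one number that Proposition 3.1 of [Oik24] borrows from the MAXGRENT solution, its sum, already carries the whole lower bound.

# 6 A matching construction

To show that these orders are right, we approximate $a\ln(a/s)$ by a small linear program. On a fixed range of $a/s$, combining [FSP19] with [BN01] gives size $O(\log^{3/2}(1/\eta))$, which is slightly too large for our purpose. We use the following auxiliary fact instead. The non-negative rank of a matrix is the least number of non-negative rank-one matrices that sum to it.

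**Lemma 6.1.** *Let $E(z)=e^z-1-z$. For any $h>0$ and $N\ge2$, the matrix $\big(E((i-j)h)\big)_{0\le i,j<N}$ has non-negative rank $O(\log N)$.*

Call a MINIDIV lift *classical* if $|w|$ is constant on $Q$. Then (2.3) minimizes an ordinary relative entropy with a known total.

**Proposition 6.2.** *Let $m\ge2$, $0<s_1<s_2$, and $\eta,\vartheta\in(0,1/2]$.*

1. *For every $y>0$ there is a classical lift of size $O\big(m\log(\eta^{-1}\ln2m)\big)$ whose answers all satisfy (V). Only its prior $v$ depends on $y$.*
2. *For every $y\ge2$ with $|y|=r$ there is a classical lift of size $O\big(m\log(\vartheta^{-1}\ln r)\big)$ whose answers all satisfy (D).*

Combining this with Theorem 5.2 and Corollary 5.3, we obtain:

**Theorem 6.3.** *Let $m\ge4$ and $s_2\ge10s_1$. The following hold for classical lifts, for MINIDIV lifts, and for separable lifts alike.*

1. *For $0<\eta\le\eta_0/\ln^4m$, the least size that guarantees (V) is $\Theta(m\log(1/\eta))$ for the worst count prior, for the worst probability prior, and for $y^{(3)}$.*
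2. *For integers $r$ with $\ln r\ge\kappa_0\ln^9m$, and $1/\ln r\le\vartheta\le1/2$, the least size that guarantees (D) is $\Theta(m\log\log r)$ for the worst count prior $y\ge2$ of sum $r$. The same holds for (S).*

# 7 Conclusion

The correspondence between MAXGRENT and MINIDIV cannot be made both exact and independent of the problem. Its approximate form is asymmetric. It costs one hidden variable in one direction and, in the worst case, order $\log(1/\eta)$ hidden variables per coordinate in the other. Replacing I-divergence by another separable convex objective does not lower this order.

The results have some limits. The hard count and probability priors have one element that is exponentially large or small in $\eta^{-2}$. For a fixed count prior, such as the flat one, we prove that no MINIDIV lift is exact but give no rate. The bounds concern a single optimization, and do not cover a sequence of I-projections with adaptively chosen priors. Finally, the constants are not optimized and are far from practical values.

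# Appendix A Proofs

**Proof of Theorem 3.1**

Let the target $F$ be $-G(\cdot\|y)$ in part 1 and $\mathcal D(\cdot\|y)$ in part 2. Suppose that every answer to every segment in $U$ minimizes $F$ over that segment. We may shrink $U$ freely, so let it be a ball not containing $\pi(0)$. The function

$$\Phi(x)=\min\{f(w):w\in Q,\ \pi(w)=x\}$$

is finite and convex on $U$, hence continuous.

*1. The minimizer is analytic on some ball.* The minimizer $w(x)$ is unique. In part 1 this follows from strict convexity. In part 2 it follows from (2.2), because for $x\ne\pi(0)$ the fibre $\pi^{-1}(x)$ contains neither 0 nor two distinct proportional points. By compactness, $w(x)$ is continuous.

Choose a minimal face $Q'$ of $Q$ for which $\{x:w(x)\in Q'\}$ has an interior point. The proper faces of $Q'$ account for finitely many closed nowhere dense sets. So after shrinking $U$, $w(x)$ stays in the relative interior of $Q'$. Delete the coordinates that vanish on $Q'$; the remaining ones are positive at $w(x)$.

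Let $L$ be the affine hull of $Q'$, and let $\mathcal N$ be the space of directions of $L$ along which $\pi$ is constant. Since $\pi(L)=\mathbb R^m$, there are fixed vectors $z_0,\dots,z_m$ with $L\cap\pi^{-1}(x)=z_0+\sum_ix_iz_i+\mathcal N$. The minimizer solves

$$w\in L,\qquad\pi(w)=x,\qquad\nabla f(w)\perp\mathcal N.\tag{A.1}$$

Here $\partial_jf=\ln(w_j/v_j)$ in part 1, and $\partial_jf=\ln\big(w_j/(v_j|w|)\big)$ in part 2.

The Hessian of $f$ is positive definite on $\mathcal N$. [In part 2 its kernel is spanned by $w$, and $w\notin\mathcal N$ because $x\ne\pi(0)$.] By the holomorphic implicit function theorem, for complex $x$ near a fixed $x^0\in U$, (A.1) has a unique complex solution $w(x)$ near $w(x^0)$, and it is holomorphic. Moreover

$$\partial_i\Phi(x)=\nabla f(w(x))\cdot z_i.\tag{A.2}$$

*2. The logarithms satisfy no unexpected relations.* Let $a(x)$ be the vector listing all $w_j(x)$, their sum, all $x_i$, and their sum. Let $\ell(x)=\ln a(x)$, element-wise. Let $V$ be the Zariski closure of the values of $a$, and $Y$ the complex affine hull of the values of $\ell$. Both are irreducible. We claim that

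$$\text{a polynomial vanishing at all }(a(x),\ell(x))\text{ vanishes on }V\times Y.\tag{A.3}$$

We use Ax's theorem ([Ax71], Theorem 3). It states that if holomorphic functions $\ell_1,\dots,\ell_\varrho$ on a ball are $\mathbb Q$-linearly independent modulo constants, then the field generated over $\mathbb C$ by the $\ell_j$ and $e^{\ell_j}$ has transcendence degree at least $\varrho$ plus the rank of their Jacobian.

Let $\varrho$ be the $\mathbb Q$-rank of our $\ell$ modulo constants. Its Jacobian has rank $m$, since the $\ln x_i$ are among its elements. So the Zariski closure of the values of $(a,\ell)$ has dimension at least $\varrho+m$. It therefore suffices to prove $\dim V+\dim Y\le\varrho+m$.

The relations $\nu\cdot\ell=\text{const}$ with integral $\nu$ that $\ell(x)$ satisfies define an affine space $R\supseteq Y$ of dimension $\varrho$. The corresponding monomial relations hold on $V$. Hence the local logarithm maps the germ of $V$ at $a(x^0)$ to an analytic germ $\ln V\subseteq R$ of pure dimension $\dim V$. By the dimension inequality for intersections of analytic germs in the manifold $R$,

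$$\dim(\ln V\cap Y)\ge\dim V+\dim Y-\varrho.$$

Now let $\ell'$ be a point of this intersection. Then $e^{\ell'}$ satisfies all affine relations of $a$, which include the first two conditions of (A.1) and the definitions of the two sums. Also $\ell'$ satisfies all affine relations of $\ell$, which include the third condition. By local uniqueness, $\ell'=\ell(x')$ for some $x'$. So the intersection has dimension at most $m$, and (A.3) follows.

*3. The two objectives are proportional.* If $d\perp\nabla\Phi(x)$, then $x$ is an answer to a short segment centred at $x$ with direction $d$, so $d\perp\nabla F(x)$. Thus $\nabla F(x)$ is a multiple of $\nabla\Phi(x)$.

By (A.2), $\partial_i\Phi=\lambda_i(\ell)$ for an affine function $\lambda_i$, and likewise $\partial_iF=\tau_i(\ell)$. By (A.3), $\tau_1\lambda_j=\tau_j\lambda_1$ on $Y$ for all $j$.

The functions $\tau_1,\tau_2$ are non-constant and not proportional, because their derivatives with respect to $x$ in the direction $(1,-1,0,\dots,0)$ are $1/x_1$ and $-1/x_2$. They are therefore non-associated primes in the polynomial ring of $Y$. Hence $\lambda_1=\kappa\tau_1$ for a constant $\kappa$, and then $\lambda_j=\kappa\tau_j$ for all $j$. Since $\nabla F\not\equiv0$, we have $\kappa\ne0$. Thus $\Phi=\kappa F+\text{const}$.

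*4. Contradiction.* In part 1, $\Phi$ is strictly convex, whereas $F$ is linear along rays.

In part 2, homogeneity gives $f(w)=\nabla f(w)\cdot w$. So $\Phi-x\cdot\nabla\Phi=\nabla f(w)\cdot z_0$ is an affine function of $\ell$. But $F-x\cdot\nabla F=|y|-|x|$. Hence $|x|$, an element of $a$, equals an affine function of $\ell$. By (A.3) this identity holds on the product $V\times Y$, which forces $|x|$ to be constant. This is false on a ball. ∎

**Proof of Proposition 4.2**

Write $x=(x',x_m)$ with $x'\in\mathbb R^n$, and let $g(s,t)=(s+t)\ln(s+t)-s\ln s-t\ln t$. Then

$$G(x\|y)=G(x'\|y')+x_m\ln y_m+g(|x'|,x_m),\qquad0\le g(s,t)\le2\sqrt{st},\tag{A.4}$$

where the bound follows from $\ln(1+u)\le\sqrt u$.

Let $\Sigma\subset\mathbb R^n$ be the simplex of density vectors. Its dimension is $d=m-2$. For each prior we find a set $P\subseteq\Sigma$ of relative volume at least $2^{-d}$, and ridge directions $p(\psi)$ for $\psi\in P$, with

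$$\|\psi-\tilde\psi\|_1\le8\,\|p(\psi)-p(\tilde\psi)\|_1.\tag{A.5}$$

This suffices. An $\ell_1$ ball of radius $t$ in the affine hull of $\Sigma$ is a translate of $\frac t2(\Sigma-\Sigma)$, and $\operatorname{vol}(\Sigma-\Sigma)=\binom{2d}d\operatorname{vol}\Sigma\le4^d\operatorname{vol}\Sigma$ by [RS57]. So a maximal $24\epsilon$-separated subset of $P$ has at least $2^{-d}(48\epsilon)^{-d}=(96\epsilon)^{-d}$ points.

*The priors $y^{(1)}$ and $y^{(2)}$.* Both have the form $(a,\dots,a,e^\Lambda)$ with $1/(2n)\le a\le2$ and $|\Lambda|=\ln M$. Let $P=\{\psi\in\Sigma:\psi\ge1/(2n)\}$, which has relative volume $2^{-d}$, and let $p(\psi)=(\psi,0)$. On $P$ we have $|\ln(a/\psi_i)|\le\ln(4m)$. Take

$$c=10\,\operatorname{sign}(\Lambda)\ln(4m),\qquad\mathcal H=\Big\{x:\Lambda x_m+\sum_{i\le n}x_i\ln\frac a{\psi_i}=c\Big\}.$$

Every $x'\ge0$ with $|x'|\le10$ extends uniquely to a point of $\mathcal H$, and this point has $0\le x_m\le\eta^2$. By (2.1) and (A.4), at such a point

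$$G(x\|y)=c-|x'|\,D\big(x'/|x'|\,\big\|\,\psi\big)+g(|x'|,x_m),\qquad0\le g(|x'|,x_m)\le2\sqrt{10}\,\eta.$$

The points with $x'=t\psi$, $0\le t\le10$, have $G\ge c$. Their sums run continuously from at most 1 to at least 10, which provides $q_\pm$.

Next, $\|T_px\|_1\le\big\|x'-|x'|\psi\big\|_1+2\eta^2$. Together with Pinsker's inequality this gives

$$|x'|\,D\big(x'/|x'|\,\big\|\,\psi\big)\ge\tfrac1{20}\big\|x'-|x'|\psi\big\|_1^2\ge\tfrac1{40}\|T_px\|_1^2-\tfrac15\eta^4.$$

Since $2\sqrt{10}+1/5<10$, (4.1) holds.

*The prior $y^{(3)}$.* Any density vector $p>0$ with $G(p\|y)=0$ is a ridge direction. Indeed, take $\mathcal H=\{x:\sum_ix_i\ln(y_i/p_i)=0\}$, $c=0$, $q_-=p$ and $q_+=10p$, and apply (2.1) and Pinsker's inequality.

Let $u$ be the uniform density in $\mathbb R^n$, and let $P=\{\psi\in\Sigma:\psi>0,\ D(\psi\|u)\le2\ln2\}$. We have $D(\psi\|u)\le\ln(n\sum_i\psi_i^2)$, and the mean of $n\sum_i\psi_i^2$ over $\Sigma$ is $2n/(n+1)$. So the mean of $D(\psi\|u)$ is below $\ln2$, and by Markov's inequality $P$ has relative volume at least $1/2$.

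For $\psi\in P$, (A.4) gives

$$G\big((\psi,t)\,\|\,y\big)=-D(\psi\|u)+(t-1)\ln2+g(1,t).$$

This is negative at $t=0$ and positive at $t=3$. Take a root $t$ and put $p(\psi)=(\psi,t)/(1+t)$. The first $n$ elements of $p(\psi)$ sum to at least $1/4$, and normalizing them returns $\psi$. This implies (A.5). ∎

**Proof of Theorem 5.2**

By homogeneity we may rescale $\pi$ so that $s_2=10$, and then restrict attention to $\mathcal X_0\subseteq\mathcal X$. The image of $\pi$ is all of $\mathbb R^m$, so $k\ge m$ and $9\le K\le3k$.

Put $d=m-2$ and apply Lemma 5.1 with $b=\lceil d/(4\log_2K)\rceil$. Either $b=1$ or $b\le d/4$, so in both cases $2b-1\le d/2$. Also

$$9^KK^{2b-2}\le9^K2^{d/2}\le2^{4K},\qquad\epsilon\le3500\sqrt\eta\;\frac{K\log_2K}d.\tag{A.6}$$

Suppose that $\epsilon\le1$. Consider those directions from Proposition 4.2 that lie within $\epsilon$ of a given one of the subspaces. Their nearest points in that subspace are $\epsilon$-separated and form a set of diameter at most 4. By comparing volumes, there are at most $(1+8/\epsilon)^{2b-1}\le(9/\epsilon)^{d/2}$ of them. Therefore $2^{4K}(9/\epsilon)^{d/2}\ge(96\epsilon)^{-d}$, which implies

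$$8K\ge d\log_2\frac1{10^5\epsilon}.\tag{A.7}$$

This inequality is trivially true when $\epsilon>1$.

Let $l=\log_2(1/\eta)$. If $K\ge dl$ there is nothing to prove. Otherwise (A.6) and $\ln m\le\eta^{-1/4}$ give

$$10^5\epsilon=O\big(\sqrt\eta\;l\log_2(ml)\big)=O(\eta^{1/4}l^2).$$

This is at most $\eta^{1/5}$ if $\eta_0$ is small enough. Then (A.7) gives $K\ge dl/40$. Finally, $k\ge K/3$ and $d\ge m/2$. ∎

**Proof of Corollary 5.3**

For part 1 take $M=r-2m+2$ and $\eta=(\ln r)^{-4/9}$. If $\kappa_0$ is large, then $\eta\le\eta_0/\ln^4m$ and $\ln M\ge\frac12\ln r\ge20\,\eta^{-2}\ln(4m)$. So Theorem 5.2 applies. For part 2, let $\eta\to0$ in that theorem. ∎

**Proof of Lemma 6.1**

Scaling rows and columns, we may replace $E$ by $\tilde E(z)=e^{-z/2}E(z)$. With $S(a)=2\sinh(a/2)$,

$$\tilde E(a+b)=\tilde E(a)e^{-b/2}+e^{-a/2}\tilde E(b)+S(a)S(b).\tag{A.8}$$

Put $\gamma(l)=S(l/2)^2$ for $l>0$. We need two consequences of (A.8).

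(a) *If all $a_i,b_j$ have the same sign and modulus at least $l/2$, then $\tilde E(a_i+b_j)-\gamma(l)$ has non-negative rank at most 4.* The first two terms of (A.8) are non-negative and of rank one. For the third, use $AB-\tau^2=(A-\tau)B+\tau(B-\tau)$ with $A=|S(a_i)|$, $B=|S(b_j)|$ and $\tau=S(l/2)$.

(b) *If all $|a_i|,|b_j|\le l$, then $\gamma(8l)-\tilde E(a_i+b_j)$ has non-negative rank at most 7.* For $|A|\le\bar A$ and $|B|\le\bar B$,

$$2(\bar A\bar B-AB)=(\bar A-A)(\bar B+B)+(\bar A+A)(\bar B-B).$$

Apply this to each term of (A.8). Since $\tilde E(a)\le\frac12a^2e^{|a|/2}$ and $|S(a)|\le|a|e^{|a|/2}$, the three constants $\bar A\bar B$ add up to at most $2l^2e^l$. This is less than $\gamma(8l)=16\sinh^2l\,\cosh^2l$, which is at least $4l^2e^{2l}$.

Now fix a level $t\ge0$ and put $n=8^t$. Write $i=nI+i'$ and $j=nJ+j'$ with $0\le i',j'<n$. Call $(i,j)$ *near* at level $t$ if $I-J\equiv\delta\pmod{18}$ for some $\delta\in\{0,\pm1\}$. Define

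$$M_t(i,j)=\begin{cases}\tilde E\big((\delta n+i'-j')h\big),&(i,j)\text{ near at level }t,\\ \gamma(nh),&\text{otherwise.}\end{cases}$$

When $8^t\ge N$, $M_t$ is the matrix $\tilde E((i-j)h)$. The matrix $M_0$ is non-negative and has at most 18 distinct rows. It remains to show that $M_{t+1}-M_t$ has bounded non-negative rank.

Split the index pairs into $144^2$ rectangles according to $I$ and $J$ modulo 144. On each rectangle, nearness at each of the two levels is constant. For an integer $g$, write $(gn+i'-j')h=a_i+b_j$, where

$$a_i=(gn/2+i'-n/2)h,\qquad b_j=(gn/2-j'+n/2)h.$$

With $l=nh$, these numbers satisfy the hypothesis of (a) if $|g|\ge2$, and that of (b) if $|g|\le1$.

Suppose the rectangle is near at level $t+1$. Then $M_{t+1}=\tilde E((gn+i'-j')h)$ for a constant $g$ with $|g|\le15$ and $g\equiv I-J\pmod{18}$. If $|g|\le1$, then $M_t=M_{t+1}$. If $|g|\ge2$, the rectangle is not near at level $t$, and (a) applies.

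Suppose it is not near at level $t+1$. If it is near at level $t$, then (b) applies with $g=\delta$. Otherwise the difference is the positive constant $\gamma(8l)-\gamma(l)$. ∎

**Proof of Proposition 6.2**

1\. Let $\phi(a,s)=a\ln(a/s)$, so that $-G(x\|y)=\sum_i\phi(x_i,|x|)-\sum_ix_i\ln y_i$. Put $\epsilon=\eta/6$ and $h=\sqrt\epsilon$. Let $\Gamma=\{0,-h,\dots,-(N-1)h\}$, where $N$ is least such that $u_0=\min\Gamma\le\ln(\epsilon/m)$.

The tangents $\tau_u(a,s)=a(u+1)-se^u$ satisfy

$$\phi(a,s)-\tau_u(a,s)=a\,E\big(u-\ln(a/s)\big)\ge0,$$

with the value $se^u$ at $a=0$. By Lemma 6.1, with one extra term for $a=0$, there are vectors $A(a),B(u)\in\mathbb R^R_+$, $R=O(\log N)$, such that

$$\phi(a,1)-\tau_u(a,1)=A(a)\cdot B(u)$$

for all $u\in\Gamma$ and all *nodes* $a\in\{0\}\cup e^\Gamma$. Consider the homogeneous linear system in $(a,s,z,\omega)$

$$\omega\in\mathbb R^R_+,\qquad z-\tau_u(a,s)=\omega\cdot B(u)\quad\text{for all }u\in\Gamma.\tag{A.9}$$

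Let $0\le a\le s$ and $s>0$.

*Every solution has $z\ge\phi(a,s)-\epsilon(a+s/m)$.* If $a/s\ge e^{u_0}$, use the largest $u\in\Gamma$ with $u\le\ln(a/s)$, and $E(-t)\le t^2/2$ for $t\ge0$. Otherwise use $u_0$, for which $\phi-\tau_{u_0}\le se^{u_0}$.

*Some solution has $z\le\phi(a,s)+\epsilon(a+s/m)$ and $|\omega|\le s\max|A|$.* Each node $a'$ gives a solution $(a',1,\phi(a',1),A(a'))$. Interpolate between the two nodes that enclose $a/s$, and multiply by $s$. If the nodes are $e^u$ and $e^{u+h}$, the result has $z-\tau_u\le aE(-h)\le\epsilon a$. If they are 0 and $e^{u_0}$, it has $z-\tau_{u_0}\le se^{u_0}\le\epsilon s/m$.

The lift has non-negative variables $w=(x,\omega^1,\dots,\omega^m,w_0)$ and read-out $\pi(w)=x$. For each $i$ we impose (A.9) on $(x_i,|x|,z_i,\omega^i)$, where $z_i$ is the linear function of $w$ defined by the equation with $u=0$. We also impose $|w|=n_0$, where $n_0=s_2(1+m\max|A|)$. The size is $k=m(R+1)+1$, which has the stated order.

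Let $c\cdot w=\sum_iz_i-\sum_ix_i\ln y_i$. For $x\in\mathcal X$, every feasible $w$ over $x$ has $c\cdot w\ge-G(x\|y)-2\epsilon|x|$, and some feasible $w$ has $c\cdot w\le-G(x\|y)+2\epsilon|x|$.

Take $v_j=e^{-\beta c_j}$ with $\beta=n_0\ln k/(\epsilon s_1)$. On $Q$,

$$\mathcal D(w\|v)=\beta\,c\cdot w+\sum_jw_j\ln w_j+\text{const},$$

and the middle term varies by at most $n_0\ln k$. So a minimizer of (2.3) minimizes $c\cdot w$ to within $\epsilon s_1$. Hence

$$G^*-G(\hat x\|y)\le3\epsilon\,(|\hat x|+|x^*|)=\tfrac\eta2\,(|\hat x|+|x^*|)\le\eta s_2.\tag{A.10}$$

2\. Use the same lift. Put $\lambda=\ln r$, $s=|\hat x|$ and $s^*=|x^*|$, and assume $\eta\lambda\le1/2$. For $y\ge2$ we have $|x|\ln2\le G(x\|y)\le|x|\lambda$. With (A.10) this gives $1/(3\lambda)\le s/s^*\le3\lambda$.

The midpoint of $\hat x$ and $x^*$ lies in $C$, so $G(\hat x+x^*\|y)\le2G^*$. Let $\delta=\frac12\|\hat\chi-\chi^*\|_1$. By (2.2) and Pinsker's inequality,

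$$2\delta^2\frac{ss^*}{s+s^*}\le G^*-G(\hat x\|y)\le\frac\eta2(s+s^*),$$

so $\delta^2=O(\eta\lambda)$.

The densities $\hat\chi$ and $\chi^*$ are mixtures with a common component of weight $1-\delta$. On density vectors, $G(\cdot\|y)$ takes values in $[0,\lambda]$. Its value at such a mixture exceeds the mixture of its values by between 0 and the binary entropy $g(\delta,1-\delta)\le2\sqrt\delta$. Hence $|G(\hat\chi\|y)-G(\chi^*\|y)|\le\delta\lambda+2\sqrt\delta$.

By homogeneity and (A.10),

$$|s-s^*|\ln2\le s^*\big(\delta\lambda+2\sqrt\delta\big)+\tfrac\eta2(s+s^*).$$

Thus $\|\hat x-x^*\|_1\le|s-s^*|+2\delta s^*=O\big(\lambda(\eta\lambda)^{1/4}\big)s^*$. Taking $\eta$ to be a small constant times $\vartheta^4\lambda^{-5}$ gives (D). The size is as stated, because $\ln2m\le\lambda$. ∎

# Appendix B Proof of Lemma 5.1

Introduce a slack variable for each counted inequality of $Q$, and absorb all bounds on single variables into the $f_j$. We may then assume that $Q$ is an affine subspace $L\subseteq\mathbb R^k$. Let $L_0$ be its space of directions, and $\pi_0$ the linear part of $\pi$. We identify $u\in L_0$ with the extended vector

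$$\Big(u,\ \pi_0u,\ \sum_i(\pi_0u)_i\Big)\in\mathbb R^K,$$

and denote its last coordinate by $s(u)$.

Fix a ridge direction $p$, with its $\mathcal H$, $c$ and $q_\pm$, and put $\rho=350\sqrt\eta$. For $t=3,4$, let $w^t$ solve (2.3) for the section $\{x\in\mathcal H\cap\mathcal X_0:|x|=t\}$. These sections are non-empty, because $[q_-,q_+]$ crosses them. Let

$$\bar f=\max\big(f(w^3),f(w^4)\big),\qquad Z=\{x\in\mathcal H\cap\mathcal X_0:3\le|x|\le4\}.$$

## B.1 A level set of the lift stays near the ridge

We show that

$$w\in L,\quad\pi(w)\in Z,\quad f(w)\le\bar f\qquad\Longrightarrow\qquad\|T_p\pi(w)\|_1\le\rho.\tag{B.1}$$

Suppose instead that $z=\pi(w)$ has $\|T_pz\|_1>\rho$. Consider the two problems $C_\pm=[z,q_\pm]$.

Call a point $x=(1-\alpha)q_\pm+\alpha z$ of $C_\pm$ *high* if $G(x\|y)\ge c-10\eta$. By (4.1), a high point has $\|T_px\|_1\le29\sqrt\eta$, and also $\|T_pq_\pm\|_1\le20\sqrt\eta$. Hence $\alpha\rho\le49\sqrt\eta$, so $\alpha<1/7$. Therefore high points of $C_-$ have sum at most $10/7$, and high points of $C_+$ have sum at least 9.

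All maximizers of $G$ over $C_\pm$ are high, and so are all answers satisfying (V). An answer satisfying (S) has a sum within a factor of 2 of that of a high point. In either case, *every* answer to $C_-$ has sum less than 3, and *every* answer to $C_+$ has sum greater than 4.

Let $w^\pm$ solve (2.3) for $C_\pm$. The point $w$ is feasible for both problems. It solves neither, because $3\le|z|\le4$. So $f(w^\pm)<f(w)\le\bar f$, and by convexity $f<\bar f$ on the segment $[w^-,w^+]$. The image of this segment lies in $\mathcal H\cap\mathcal X_0$ and crosses both sections. Hence $f(w^3)<\bar f$ and $f(w^4)<\bar f$, a contradiction.

## B.2 The use of separability

Put $u=w^4-w^3$, so that $s(u)=1$. Call $d\in L_0$ a *part* of $u$ if each of its $K$ coordinates lies between 0 and the corresponding coordinate of $u$. We show that

$$d\text{ is a part of }u\text{ and }\pi_0d\text{ is parallel to }\mathcal H\qquad\Longrightarrow\qquad\|T_p\pi_0d\|_1\le2\rho.\tag{B.2}$$

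For each $j\le k$, the numbers $w^3_j+d_j$ and $w^4_j-d_j$ lie between $w^3_j$ and $w^4_j$, and their sum is $w^3_j+w^4_j$. Convexity of each $f_j$ therefore gives

$$f(w^3+d)+f(w^4-d)\le f(w^3)+f(w^4)\le2\bar f.$$

So one of the points $w^3+d$ and $w^4-d$ has $f\le\bar f$.

The images of both points lie in $\mathcal H$. The conditions on the last $m+1$ coordinates of $d$ make these images non-negative, with sums in $[3,4]$. So they lie in $Z$. Thus (B.1) applies to one of the two points, and it also applies to $w^3$ and $w^4$. Subtracting gives (B.2).

## B.3 A large part lies in one of few subspaces

For a sign vector $\sigma\in\{0,\pm1\}^K$ let

$$L_\sigma=\{d\in L_0:d_j\in\sigma_j\mathbb R_+\text{ for }1\le j\le K\}.$$

Fix a vector $\beta_\sigma\in L_\sigma$, non-zero unless $L_\sigma=\{0\}$. These choices depend on the lift but not on $p$.

We decompose $u$ as in a pulling triangulation. Start with $\sigma^0\in\{\pm1\}^K$ such that $u\in L_{\sigma^0}$. At step $t$ the remainder lies in $L_{\sigma^t}$. Subtract from it the largest multiple $\alpha_t\beta_{\sigma^t}$, $\alpha_t\ge0$, that keeps it there. [If $\beta_{\sigma^t}=0$, the remainder is already 0, and we take $\alpha_t=0$.] The new remainder vanishes at some coordinate $j$ with $\sigma^t_j\ne0$. Obtain $\sigma^{t+1}$ by setting that sign to 0. After $K$ steps,

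$$u=\sum_{t=0}^{K-1}\alpha_t\beta_{\sigma^t}.$$

All the terms lie in one orthant. So any combination of them with coefficients in $[0,1]$ is a part of $u$.

Cut the sequence $\sigma^0,\dots,\sigma^{K-1}$ into $J=\lceil K/b\rceil$ consecutive *runs* of length $b$, the last possibly shorter. Let $u_1,\dots,u_J$ be the sums of the corresponding terms. A run is determined by its first sign vector and at most $b-1$ coordinate indices. Hence, over all $p$, at most $3^KK^{b-1}$ different runs can occur.

Let $\theta$ be a normal to $\mathcal H$, and put $\theta_i=\theta\cdot\pi_0u_i$. Then $\sum_i\theta_i=0$, so $(1,\dots,1)$ lies in the cone

$$\Big\{\lambda\in\mathbb R^J_+:\sum_i\lambda_i\theta_i=0\Big\}.$$

The extreme rays of this cone have at most two non-zero elements. By Carathéodory's theorem, $(1,\dots,1)$ is a sum of at most $J$ vectors $\lambda$ on extreme rays, and each of these has its elements in $[0,1]$. Since $s(u)=1$, one of them gives a vector $d=\sum_i\lambda_iu_i$ with $s(d)\ge1/J$.

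This $d$ satisfies the hypotheses of (B.2). Dividing by $s(d)$,

$$\Big\|\frac{\pi_0d}{s(d)}-p\Big\|_1\le2J\rho=700\lceil K/b\rceil\sqrt\eta.$$

The point $\pi_0d/s(d)$ has sum 1, and lies in the span of the at most $2b$ vectors $\pi_0\beta_\sigma$ belonging to two runs. These two conditions define an affine subspace of dimension at most $2b-1$. There are at most $(3^KK^{b-1})^2=9^KK^{2b-2}$ such subspaces. ∎

# References

[Ax71] J. Ax. On Schanuel's conjectures. *Annals of Mathematics*, 93, 1971.

[BN01] A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Mathematics of Operations Research*, 26, 2001.

[CCA11] A. Cichocki, S. Cruces, and S. Amari. Generalized alpha-beta divergences and their application to robust nonnegative matrix factorization. *Entropy*, 13, 2011.

[Csi91] I. Csiszár. Why least squares and maximum entropy? An axiomatic approach to inference for linear inverse problems. *Annals of Statistics*, 19, 1991.

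[FSP19] H. Fawzi, J. Saunderson, and P. A. Parrilo. Semidefinite approximations of the matrix logarithm. *Foundations of Computational Mathematics*, 19, 2019. arXiv:1705.00812.

[Goe15] M. X. Goemans. Smallest compact formulation for the permutahedron. *Mathematical Programming*, 153, 2015.

[OG16] K. N. Oikonomou and P. D. Grünwald. Explicit bounds for entropy concentration under linear constraints. *IEEE Transactions on Information Theory*, 62, 2016. arXiv:1107.6004.

[Oik17] K. N. Oikonomou. Generalized entropy concentration for counts. arXiv:1611.00297.

[Oik24] K. N. Oikonomou. A generalization of relative entropy to count vectors and its concentration property. arXiv:2404.15867.

[Roc84] R. T. Rockafellar. *Network Flows and Monotropic Optimization*. Wiley, 1984.

[RS57] C. A. Rogers and G. C. Shephard. The difference body of a convex body. *Archiv der Mathematik*, 8, 1957.

[Yan91] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 43, 1991.

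[YX21] Q. Ye and W. Xie. Second-order conic and polyhedral approximations of the exponential cone: application to mixed-integer exponential conic programs. arXiv:2106.09123.

[Zil02] B. Zilber. Exponential sums equations and the Schanuel conjecture. *Journal of the London Mathematical Society*, 65, 2002.
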